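# Stationary and Adaptive Nature in Robust Online Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

In the robust decision-making framework of Appel and Kosoy, a model gives each action a convex set of outcome distributions, and nature chooses from this set anew on every round, knowing the history. We determine when this freedom makes learning harder than it is against a nature that chooses once.

Suppose that the outcome set is finite and the model class has polynomial fat-shattering dimension, a condition from the theory of IID learning. We prove that three properties are equivalent: sublinear power-law regret against an adaptive nature, the same against a stationary nature, and power-law decay of a new, *anchored* decision-estimation coefficient. No covering number, sequential dimension or estimation oracle is assumed. The original coefficient does not characterize learnability in this generality.

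The condition is sharp. For every superpolynomial bound on the dimension, some class obeying it has bounded regret against a stationary nature and no sublinear power-law bound against an adaptive one. With no condition on the dimension, bounded stationary regret implies adaptive regret $O(T/\ln T)$, and this is optimal. Finally, if one-way functions exist, the equivalence cannot preserve computational efficiency, even for finite classes.

## 1 Introduction

Every regret bound rests on an assumption about how the environment may change while the agent learns. The usual choices are the following.

- Nature is *stationary*: each action has one outcome distribution for all time.
- Nature is *oblivious*: the distributions may change, on a schedule fixed in advance.
- Nature is *adaptive*: the distributions may depend on everything that has happened so far.

In supervised learning, the first and last of these are far apart. The first is governed by the VC and fat-shattering dimensions [1], and the last by their sequential analogues [21]. Thresholds on the line already separate them.

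Appel and Kosoy [2] study decision making with *robust* models. Such a model only confines the outcome distribution of each action to a convex set, and the agent competes with the maximin value of a true model. The appeal of the framework is that nature may be adaptive, yet the lower bound in [2] uses only stationary environments.

This leaves a basic question. Can a class be learnable when nature holds still, and unlearnable when it does not? If not, robust learning reduces to classical learning. If so, no lower bound built from stationary environments can be complete. The threshold example does not settle the matter, because here even a stationary nature may react to the current action.

Three existing approaches bear on the question.

The first is to count models. Building on the decision-estimation coefficient (DEC) of Foster et al. [9, 10], both [2] and Chen and Rakhlin [7] prove lower bounds for a stationary nature and upper bounds for an adaptive one. The upper bounds pay for the logarithm of the number of models, or of a covering number taken uniformly over actions. This essentially answers the question for small classes. However, the covering number is infinite for many simple parametric classes.

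The second is to assume an online estimation oracle. The characterization of power-law learnability in [2] holds for classes that have one. Such an oracle must cope with adversarially chosen actions, so it does not exist even for thresholds.

The third is to sample a finite set of actions and run an adversarial bandit algorithm on it, as in the characterizations of bandit learnability in [6, 15]. This needs no assumption on the size of the class, but it can take exponentially more rounds than necessary.

The following classes illustrate what the first two approaches miss.

**Example 1.** A seller makes offers described by vectors in $\mathbb R^Z$. A model says that the buyer accepts with probability at least $0.9$ on one side of a slab, with probability at most $0.1$ on the other side, and unpredictably inside it. The fat-shattering dimension is $O(Z)$. The uniform covering number is infinite, since any two different slabs disagree substantially on some offer.

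**Example 2.** In robust linear bandits [16] with finitely many outcomes, the models form a semialgebraic family. Their fat-shattering dimension is therefore bounded in terms of the ambient dimensions alone [11]. The covering bound in [2] also needs a condition number and a transversality parameter.

We show that the IID notion of complexity is the one that decides the question. If the outcome set is finite and the fat-shattering dimension is polynomial, then learnability is the same for all three kinds of nature, and a variant of the DEC characterizes it (Theorem 3). Quantitatively, any learner for a stationary nature can be made robust at a cost polynomial in its number of rounds and nearly linear in the dimension (Corollary 1).

The main idea is that a learner need not estimate well on arbitrary actions. A learner that sees $n$ outcomes can move its action distribution by a factor of at most $|\mathcal O|^n$ from a fixed measure, which we call its *anchor*. This observation underlies the lower bounds of [6, 15]. On the other hand, smoothed online learning [20, 13, 4] shows that estimation under such a domination constraint costs only powers of the *logarithm* of the factor. We put the constraint into the DEC itself, so that the same quantity appears in the lower and the upper bound.

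We then show that the hypotheses are needed.

- The nearly linear dependence on the dimension cannot be improved (Theorem 4).
- The equivalence fails under every superpolynomial bound on the dimension (Theorem 5).
- Without a bound on the dimension, regret can go from $O(1)$ to $\Theta(T/\ln T)$. With infinitely many outcomes it can go to $T$ (Theorem 6).
- If one-way functions exist, efficient learners cannot in general be made robust efficiently (Theorem 7).

These separations combine Simon's hidden shift [22] with Rabin's method of extracting a collision from an inverter [19]. They reflect the difference between a fixed oracle and a prover with memory [8].

Our results concern general classes, and so complement recent work on particular ones, such as robust bandits [17] and Markov games [23]. Our upper and lower bounds are polynomially related, but they do not determine the regret exponent.

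### 1.1 Notation and General Framework

We use the framework of [2]. The action set $\mathcal A$ is arbitrary. The outcome set $\mathcal O$ is finite, except in Theorem 6(c), and $|\mathcal O|\ge2$. The reward $r:\mathcal A\times\mathcal O\to[0,1]$ is known. To avoid questions of measurability, $\Delta X$ denotes the countably supported distributions on $X$, and $\Delta^sX$ the countably supported measures of mass at most 1. The letter $C$ denotes absolute constants.

A *model* $M$ gives each action a nonempty closed convex set $M(a)\subseteq\Delta\mathcal O$. For such a set $\Psi$, put $\mathbb E_\Psi[g]:=\min_{\nu\in\Psi}\mathbb E_\nu[g]$. We write
$$f^M(a):=\mathbb E_{M(a)}[r(a,\cdot)],\qquad \max(f^M):=\sup_a f^M(a).$$
A function $\mathcal A\to\Delta\mathcal O$ is treated as a single-valued model.

An *algorithm* $\pi$ maps histories to $\Delta\mathcal A$. An *environment* $\theta$ maps histories to functions $\mathcal A\to\Delta\mathcal O$, and $\theta\models M$ means that $\theta(h)(a)\in M(a)$ always. The environment is *oblivious* if $\theta(h)$ depends only on the length of $h$, and *stationary* if it does not depend on $h$. The law of the interaction is $\theta\bowtie\pi$. For a class of models $\mathcal H$, define
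$$\mathbf{REG}_{\rm ad}(T):=\inf_\pi\ \sup_{M\in\mathcal H}\ \sup_{\theta\models M}\left(T\max(f^M)-\mathbb E_{\theta\bowtie\pi}\sum_{t=1}^T r(a_t,o_t)\right).$$
Restricting $\theta$ to be oblivious or stationary defines $\mathbf{REG}_{\rm ob}$ and $\mathbf{REG}_{\rm st}$. Thus $0\le \mathbf{REG}_{\rm st}\le\mathbf{REG}_{\rm ob}\le\mathbf{REG}_{\rm ad}$.

As in [2], the class is *learnable* against a given kind of nature if the corresponding regret is $O(T^q)$ for some $q<1$. Any classical regret bound for the set of all stationary environments consistent with a member of $\mathcal H$ is a bound on $\mathbf{REG}_{\rm st}$.

The squared Hellinger distance is $D_H^2(\nu,\nu'):=1-\sum_o\sqrt{\nu(o)\nu'(o)}$. It is at most the total variation distance $D_{TV}(\nu,\nu')$. We write $D_H^2(\nu\to\Psi):=\min_{\nu'\in\Psi}D_H^2(\nu,\nu')$.

**Definition 1 (Fat-Shattering Dimension).** Pairs $(a_1,g_1),\dots,(a_d,g_d)\in\mathcal A\times[0,1]^{\mathcal O}$ are *$\gamma$-shattered* if there are numbers $c_1,\dots,c_d$ such that, for each $J\subseteq\{1,\dots,d\}$, some $M\in\mathcal H$ satisfies
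$$\mathbb E_{M(a_i)}[g_i]\ge c_i+\gamma\quad(i\in J),\qquad \mathbb E_{M(a_i)}[g_i]\le c_i-\gamma\quad(i\notin J).$$
The supremum of such $d$ is $\mathrm{fat}_\gamma(\mathcal H)$. The class has *polynomial dimension* if $\mathrm{fat}_\gamma(\mathcal H)=O(\gamma^{-\kappa})$ for some $\kappa\ge0$.

Always $\mathrm{fat}_\gamma(\mathcal H)\le\log_2|\mathcal H|$. The same counting shows that a class whose uniform covering number has polynomial logarithm has polynomial dimension.

## 2 Anchoring the Decision-Estimation Coefficient

Given $p\in\Delta\mathcal A$ and a belief $\overline M:\mathcal A\to\Delta\mathcal O$, let
$$V_\varepsilon(p,\overline M):=\sup_{\zeta\in\Delta^s\mathcal H}\left\{\mathbb E_{M\sim\zeta,\,a\sim p}\big[\max(f^M)-f^{\overline M}(a)\big]\ \middle|\ \mathbb E_{M\sim\zeta,\,a\sim p}\big[D_H^2(\overline M(a)\to M(a))\big]\le\varepsilon^2\right\}.$$
Expectations over $\zeta$ are not normalized, so $V_\varepsilon\ge0$. The fuzzy DEC of [2] is
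$$\mathrm{dec}^f_\varepsilon(\mathcal H)=\sup_{\overline M}\inf_pV_\varepsilon(p,\overline M).$$
When no estimation oracle is available, it can be misleading.

**Proposition 1.** *There is a class of single-valued models with two outcomes such that $\mathrm{fat}_\gamma(\mathcal H)\le2$ for all $\gamma>0$ and $\mathrm{dec}^f_\varepsilon(\mathcal H)\le14\varepsilon$ for all $\varepsilon\in(0,1]$, but which is not learnable against a stationary nature.*

In this class every wrong belief is easy to refute. The trouble is that the refuting actions range over a set too large for a learner to search. We rule this out by requiring all the distributions $p$ to be dominated by one measure, chosen before the belief.

**Definition 2 (Anchored Decision-Estimation Coefficient).** For $\varepsilon>0$ and $L\ge0$,
$$\mathrm{dec}^a_{\varepsilon,L}(\mathcal H):=\inf_{\mu\in\Delta\mathcal A}\ \sup_{\overline M}\ \inf_{p\in\Delta\mathcal A:\ p\le e^L\mu}V_\varepsilon(p,\overline M).$$
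We call $\mu$ the *anchor*, and abbreviate $\mathrm{dec}^a_\varepsilon:=\mathrm{dec}^a_{\varepsilon,1/\varepsilon}$.

This quantity is nonincreasing in $L$. If $\mathcal A$ is finite and $L\ge\ln|\mathcal A|$, the uniform anchor shows that it equals the fuzzy DEC.

### 2.1 Upper Bounds with Anchored E2D

For closed convex sets, put $\rho(\Psi,\Phi):=\sup_{g\in[0,1]^{\mathcal O}}|\mathbb E_\Psi[g]-\mathbb E_\Phi[g]|$. Once an anchor is fixed, it is enough to approximate each model on most actions.

**Definition 3 (Cover Under an Anchor).** A set $X\subseteq\mathcal H$ is a *$(\gamma,\sigma)$-cover under $\mu$* if each $M\in\mathcal H$ has an $N\in X$ with
$$\mu\{a:\rho(M(a),N(a))>\gamma\}\le\sigma.$$

**Proposition 2.** *Let $\gamma,\sigma\in(0,1/2]$ and $d:=1+\mathrm{fat}_{\gamma/16}(\mathcal H)<\infty$. Under every $\mu$ there is a $(\gamma,\sigma)$-cover $X$ with*
$$\ln|X|\le Cd\left(\ln\frac d\sigma+|\mathcal O|\ln\frac3\gamma\right)^2.$$

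The dependence on $1/\sigma$ is polylogarithmic, so we can afford to take $\sigma$ smaller than $e^{-L}$.

On the cover we run the Robust Universal Estimator (RUE). We use the following form of Theorem 2 of [2], obtained by integrating its tail bounds. Let $\mathcal G$ be a finite class and $T\ge3$. From the history before round $t$, RUE computes a belief $\widehat M_t:\mathcal A\to\Delta\mathcal O$. For every algorithm, every $N\in\mathcal G$ and every $\theta\models N$,
$$\mathbb E\sum_{t=1}^T\mathbb E_{a\sim p_t}\big[D_H^2(\widehat M_t(a)\to N(a))\big]\le\ln(2|\mathcal G|)+1,\tag{1}$$
$$\mathbb E\sum_{t=1}^T\mathbb E_{a\sim p_t}\big[f^{\widehat M_t}(a)-f^{\theta_t}(a)\big]\le C\sqrt T.\tag{2}$$
Here $p_t$ and $\theta_t$ are the action distribution and the behavior of the environment on round $t$.

> **Algorithm 1: Anchored Estimations to Decisions**
>
> **Parameters:** $T,\varepsilon,L$, a number $v>\mathrm{dec}^a_{\varepsilon,L}(\mathcal H)$, and an anchor $\mu$ witnessing this inequality.
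>
> 1. Take an $(\varepsilon^2,e^{-L}T^{-2})$-cover $X$ under $\mu$ from Proposition 2.
> 2. For $N\in X$, let $N^+(a)$ consist of the distributions within total variation $\varepsilon^2$ of $N(a)$.
> 3. On each round $t$, obtain $\widehat M_t$ from RUE run on $\{N^+:N\in X\}$. Choose $p_t\le e^L\mu$ with $V_\varepsilon(p_t,\widehat M_t)\le v$, and play $a_t\sim p_t$.

**Theorem 1.** *Let $\varepsilon\in(0,1/2]$, $L\ge0$ and $T\ge3$. Suppose that $d:=1+\mathrm{fat}_{\varepsilon^2/16}(\mathcal H)$ is finite, and put $\Lambda:=L+\ln(dT)+|\mathcal O|\ln(1/\varepsilon)$. Then*
$$\mathbf{REG}_{\rm ad}(T)\le C\left(T+\frac{d\Lambda^2}{\varepsilon^2}\right)\mathrm{dec}^a_{\varepsilon,L}(\mathcal H)+C\sqrt T.$$

### 2.2 Lower Bounds

Anchoring makes the coefficient larger, but it still bounds regret from below. This holds for every class, and it only needs a stationary nature.

**Theorem 2.** *For all $n\ge1$, $\varepsilon>0$ and $L\ge n\ln|\mathcal O|$,*
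$$\frac{\mathbf{REG}_{\rm st}(n)}{n}\ge\mathrm{dec}^a_{\varepsilon,L}(\mathcal H)-\varepsilon\sqrt{10n}.$$

## 3 Characterizing Learnability

Combining the two bounds gives our main result.

**Theorem 3.** *If $\mathcal H$ has polynomial dimension, the following are equivalent.*

*(a) $\mathcal H$ is learnable against an adaptive nature.*

*(b) $\mathcal H$ is learnable against a stationary nature.*

*(c) $\mathrm{dec}^a_\varepsilon(\mathcal H)=O(\varepsilon^b)$ as $\varepsilon\to0$, for some $b>0$.*

The passage from (b) to (a) also has a non-asymptotic form.

**Corollary 1.** *Suppose that $\mathbf{REG}_{\rm st}(n)\le\eta n$ for some $\eta\in(0,1/2]$, and that $d:=1+\mathrm{fat}_{\eta^2/(16n)}(\mathcal H)$ is finite. Then $\mathbf{REG}_{\rm ad}(T)\le C\eta T$ for all $T\ge T_0$, where*
$$T_0=\widetilde O\left(\frac{d\,n\,(n+|\mathcal O|)^2}{\eta^2}\right).$$

The hidden factors are polylogarithmic in $d,n,|\mathcal O|$ and $1/\eta$. Nothing depends on the number of actions or models.

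The stationary learner is used as a black box. On each round, the robust learner simulates it for $n$ steps against the current belief and plays one of the $n$ simulated actions at random.

## 4 Separations

### 4.1 The Hidden Shift Class

Fix $k$ and a set $\mathcal S$ of nonzero strings in $\{0,1\}^k$. A model is given by a *shift* $s\in\mathcal S$ and a permutation $P$ of $\{0,1\}^{2k}$. Let $\bar x$ be the lexicographically smaller of $x$ and $x\oplus s$, and put $G(x):=P(\bar x0^k)$. Each value of $G$ has two preimages, which differ by $s$. There are three kinds of action.

- $\mathrm{read}(x)$ returns $G(x)$.
- $\mathrm{invert}(z)$ returns a preimage of $z$ under $G$, drawn from any distribution that nature likes. If there is no preimage, it returns $0^k$.
- $\mathrm{guess}(s')$ returns 1 if $s'=s$ and 0 otherwise.

The reward is 1 when a guess returns 1, and 0 otherwise. Every model therefore has maximin value 1.

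In the *bitwise* version, reads and inversions take an extra index $j$ and return only the $j$th bit of an allowed answer. Nature need not use the same preimage for different bits. This version has two outcomes.

Suppose that the learner reads a random $x$ and then inverts $G(x)$. An oblivious nature cannot tell which preimage the learner holds, so it gives away information about $s$. An adaptive nature remembers, and returns $x$.

**Theorem 4.** *For every integer $D\ge2$ there is a class $\mathcal G_D$ with two outcomes and $\ln|\mathcal G_D|\le CD$ such that*
$$\mathbf{REG}_{\rm ob}(T)\le C\ln D\ \text{ for all }T,\qquad \mathbf{REG}_{\rm ad}(T)\ge T/2\ \text{ for all }T\le D.$$

For a small constant $\eta$, this class has $n=O(\ln D)$ and $d=O(D)$. Hence the factor $d$ in Corollary 1 cannot be replaced by $d^{1-c}$ for any $c>0$.

### 4.2 Sharpness of the Hypotheses

**Theorem 5.** *Let $\varphi:[1,\infty)\to[0,\infty)$ be nondecreasing and not bounded by any polynomial. There is a class with two outcomes and $\mathrm{fat}_\gamma(\mathcal H)\le\varphi(1/\gamma)$ for all $\gamma\in(0,1]$ that has $\mathbf{REG}_{\rm ob}(T)\le16$ for all $T$, but is not learnable against an adaptive nature.*

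By Theorems 3 and 5, a bound on the dimension guarantees that stationary and adaptive learnability agree exactly when the bound is at most polynomial. The next result describes what survives without one.

**Theorem 6.**

*(a) For every class, $\mathbf{REG}_{\rm st}(T)=o(T)$ implies $\mathbf{REG}_{\rm ad}(T)=o(T)$, and $\mathbf{REG}_{\rm st}(T)=O(1)$ implies $\mathbf{REG}_{\rm ad}(T)=O(T/\ln T)$.*

*(b) Some class with two outcomes has $\mathbf{REG}_{\rm ob}(T)=O(1)$ and $\mathbf{REG}_{\rm ad}(T)=\Omega(T/\ln T)$.*

*(c) Some class with countably many outcomes has $\mathbf{REG}_{\rm ob}(T)\le7$ and $\mathbf{REG}_{\rm ad}(T)=T$ for all $T$.*

Part (a) is the sampling argument of [6, 15], included to show that (b) is tight.

### 4.3 Computational Efficiency

Even when adaptivity has only a polynomial statistical cost, its computational cost can be superpolynomial.

**Theorem 7.** *If one-way functions exist, there are classes $\mathcal H_k$ with two outcomes and the following properties. Actions and models have descriptions of length $\mathrm{poly}(k)$, from which $M(a)$ and a maximin action can be computed in polynomial time. Moreover:*

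*(a) An algorithm using $\mathrm{poly}(k)$ time per round has regret $O(k\ln k)$ against an oblivious nature.*

*(b) For each fixed $\eta>0$, we have $\mathbf{REG}_{\rm ad}(T)\le\eta T$ once $T$ exceeds a polynomial in $k$.*

*(c) For every polynomial $T(k)$, every probabilistic polynomial-time algorithm has regret at least $T(k)-k^{-\omega(1)}$ against an adaptive nature.*

## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.

[2] A. Appel, V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[4] A. Block, Y. Dagan, N. Golowich, A. Rakhlin. Smoothed online learning is as easy as statistical learning. *COLT*, 2022.

[5] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

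[6] F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction: a unifying lower bound framework and characterization for bandit learnability. *NeurIPS*, 2024.

[7] F. Chen, A. Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.

[8] L. Fortnow, J. Rompel, M. Sipser. On the power of multi-prover interactive protocols. *Theoret. Comput. Sci.*, 1994.

[9] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[10] D. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.

[11] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[12] O. Goldreich. *Foundations of Cryptography, Volume 1.* Cambridge University Press, 2001.

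[13] N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.

[14] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.

[15] S. Hanneke, K. Wang. A complete characterization of learnability for stochastic noisy bandits. *ALT*, 2025.

[16] V. Kosoy. Imprecise multi-armed bandits. arXiv:2405.05673, 2024.

[17] V. Kosoy, V. Pathak. On the computational tractability of robust bandits. arXiv:2610.08740, 2026.

[18] I. Newman. Private vs. common random bits in communication complexity. *Inform. Process. Lett.*, 1991.

[19] M. Rabin. Digitalized signatures and public-key functions as intractable as factorization. MIT technical report, 1979.

[20] A. Rakhlin, K. Sridharan, A. Tewari. Online learning: stochastic, constrained, and smoothed adversaries. *NeurIPS*, 2011.

[21] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.

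[22] D. Simon. On the power of quantum computation. *SIAM J. Comput.*, 1997.

[23] J. Liu, H. Luo, L. Ratliff, Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.

## A Basic Propositions

**Proof of Proposition 1.** For $i\ge1$, put $N_i:=2^{2^{i^2}}$. The models are the pairs $(i,\tau)$ with $1\le\tau\le N_i$. Level $i$ has the following actions, for $1\le x\le N_i+1$.

- $\mathrm{compare}(i,x)$ has outcome $\mathbf 1[x\le\tau]$ under $(i,\tau)$, and reward 0.
- $\mathrm{guess}(i,x)$ has outcome $\mathbf 1[x=\tau]$ under $(i,\tau)$, and reward $2^{-i}$ times the outcome.

Under models of other levels, these actions have outcome 0. The maximin value of $(i,\tau)$ is $2^{-i}$.

*Dimension.* Outcomes are deterministic, so the actions in a shattered set must realize every pattern of outcomes. The all-ones pattern forces them into one level. They cannot include two comparisons or two guesses. Hence $\mathrm{fat}_\gamma\le2$.

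*The fuzzy DEC.* Fix $\overline M$, and let $q(a)$ be the probability it gives to outcome 1. If the outcome of $a$ under $M$ has probability at most $1/2$ under $\overline M$, then $D_H^2(\overline M(a)\to M(a))>1/4$.

We claim that each level $i$ has a list of at most three actions such that, for every $M=(i,\tau)$, some listed action $a$ satisfies
$$\max(f^M)-\max(f^{\overline M})\le4\cdot2^{-i}\,D_H^2(\overline M(a)\to M(a)).\tag{3}$$
If $q(\mathrm{compare}(i,1))\le1/2$ or $q(\mathrm{compare}(i,N_i+1))>1/2$, that one action suffices. Otherwise some $x$ has
$$q(\mathrm{compare}(i,x))>1/2\ge q(\mathrm{compare}(i,x+1)).$$
List these two comparisons and $a^*:=\mathrm{guess}(i,x)$. One of the comparisons gives (3) when $\tau\ne x$. When $\tau=x$, the left side of (3) is at most $2^{-i}(1-q(a^*))\le2\cdot2^{-i}(1-\sqrt{q(a^*)})$, so $a^*$ gives (3).

Let $p$ put mass $1-\varepsilon$ on an action that is $\varepsilon$-optimal for $\overline M$, and spread mass $\varepsilon2^{-i}$ evenly over the $i$th list. Then every $M$ satisfies
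$$\max(f^M)-\mathbb E_p[f^{\overline M}]\le2\varepsilon+\frac{12}\varepsilon\,\mathbb E_p\big[D_H^2(\overline M(a)\to M(a))\big].$$
Hence $V_\varepsilon(p,\overline M)\le14\varepsilon$.

*Regret.* Let $i\ge2$ and $T:=2^{i^2}-2$, and draw $\tau$ uniformly. Over all outcome sequences, a deterministic $T$-round algorithm uses fewer than $2^T=N_i/4$ actions. It therefore plays $\mathrm{guess}(i,\tau)$ with probability at most $1/4$. By averaging, this also holds for randomized algorithms. So $\mathbf{REG}_{\rm st}(T)\ge\frac34 2^{-i}T=T^{1-o(1)}$ along this sequence. ∎

**Proof of Proposition 2.** We use the following bound from [1]. For $0<\alpha<1$, a class of $[0,1]$-valued functions on $m$ points has a sup-norm $\alpha$-cover whose size has logarithm at most $C(1+\mathrm{fat}_{\alpha/4})\ln^2(2m/\alpha)$.

Call $M$ and $N$ *separated* if $\mu\{a:\rho(M(a),N(a))>\gamma\}>\sigma$. A maximal pairwise separated family is a cover. It therefore suffices to bound the size $K\ge2$ of any finite pairwise separated family.

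Draw $m:=\lceil2\ln K/\sigma\rceil$ actions independently from $\mu$. A given pair has $\rho\le\gamma$ on all of them with probability at most $(1-\sigma)^m\le K^{-2}$. So for some sample, every pair has $\rho>\gamma$ at some sampled action.

Let $\Gamma$ be a sup-norm $\gamma/4$-net of $[0,1]^{\mathcal O}$ of size at most $(3/\gamma)^{|\mathcal O|}$. The map $g\mapsto\mathbb E_\Psi[g]$ is 1-Lipschitz. Hence, on the product of the sample with $\Gamma$, the $K$ functions $(a,g)\mapsto\mathbb E_{M(a)}[g]$ are pairwise more than $\gamma/2$ apart. No ball of radius $\gamma/4$ contains two of them, so
$$\ln K\le Cd\ln^2(8m|\Gamma|/\gamma).$$

Put $\Lambda_0:=\ln(d/\sigma)+|\mathcal O|\ln(3/\gamma)$ and write $\ln K=d\Lambda_0^2y$. The last inequality gives $\ln K\le Cd\,(\Lambda_0+\ln(1+\ln K))^2$. Since $\Lambda_0\ge\max(1,\ln d)$, we have $\ln(1+\ln K)\le3\Lambda_0+\ln(1+y)$. Thus $y\le C(4+\ln(1+y))^2$, which bounds $y$ by an absolute constant. ∎

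## B Upper Bounds

**Lemma 1.** *If $\rho(\Psi,\Phi)\le\gamma$, then every point of $\Psi$ is within total variation $\gamma$ of $\Phi$, and vice versa.*

For $\nu\in\Psi$, the minimax theorem gives
$$\min_{\nu'\in\Phi}D_{TV}(\nu,\nu')=\min_{\nu'\in\Phi}\max_{g\in[0,1]^{\mathcal O}}\big(\mathbb E_{\nu'}[g]-\mathbb E_\nu[g]\big)=\max_g\big(\mathbb E_\Phi[g]-\mathbb E_\nu[g]\big)\le\rho(\Psi,\Phi).$$
The other direction is symmetric. ∎

**Proof of Theorem 1.** Run Algorithm 1. The sets $N^+(a)$ are closed and convex, so RUE applies. By Proposition 2, $\ln|X|\le Cd\Lambda^2$.

Fix $M\in\mathcal H$ and $\theta\models M$. Choose $N\in X$ such that
$$B:=\{a:\rho(M(a),N(a))>\varepsilon^2\}$$
has $\mu(B)\le e^{-L}T^{-2}$. Since $p_t\le e^L\mu$, we have $p_t(B)\le T^{-2}$ after every history.

The model $N^+$ need not be true on $B$, so we change the environment there. Let $\theta'$ agree with $\theta$ on actions outside $B$, and use a fixed member of $N(a)$ for $a\in B$. By Lemma 1, $\theta'\models N^+$.

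The runs against $\theta$ and $\theta'$ can be coupled to agree until an action in $B$ is played, which happens with probability at most $1/T$. Their expected total rewards therefore differ by at most 1. From now on, all expectations refer to the run against $\theta'$.

Put $\ell_t:=\mathbb E_{a\sim p_t}[D_H^2(\widehat M_t(a)\to M(a))]$. For $a\notin B$, Lemma 1 shows that every point of $N^+(a)$ is within total variation $2\varepsilon^2$ of $M(a)$. The triangle inequality for $D_H$ then gives
$$D_H^2(\widehat M_t(a)\to M(a))\le2D_H^2(\widehat M_t(a)\to N^+(a))+4\varepsilon^2.$$
On $B$ the left side is at most 1. By (1),
$$\mathbb E\sum_t\ell_t\le2\ln(2|X|)+3+4\varepsilon^2T.\tag{4}$$

The measure with mass $\min(1,\varepsilon^2/\ell_t)$ on $M$ is feasible in the definition of $V_\varepsilon(p_t,\widehat M_t)$, where the mass is 1 if $\ell_t=0$. Therefore
$$\max(f^M)-\mathbb E_{p_t}\big[f^{\widehat M_t}\big]\le v\max(1,\ell_t/\varepsilon^2)\le v\,(1+\ell_t/\varepsilon^2).$$
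Sum over $t$, and apply (4), (2) and the coupling. The regret against $\theta$ is at most
$$v\left(5T+\frac{2\ln(2|X|)+3}{\varepsilon^2}\right)+C\sqrt T+1.$$
The bound on $\ln|X|$ does not depend on the anchor, so we may let $v$ decrease to $\mathrm{dec}^a_{\varepsilon,L}(\mathcal H)$. ∎

## C Lower Bounds

The next lemma is a form of the subadditivity of squared Hellinger distance [14, 9]. We include a short proof.

**Lemma 2.** *Let $\overline M$ and $\theta$ be stationary environments, and let $\pi$ be an $n$-round algorithm. Then*
$$D_{TV}(\overline M\bowtie\pi,\ \theta\bowtie\pi)^2\le10\,\mathbb E_{\overline M\bowtie\pi}\sum_{t=1}^nD_H^2(\overline M(a_t),\theta(a_t)).$$

Work under $\overline M\bowtie\pi$, and put
$$w_t:=\sqrt{\frac{\theta(a_t)(o_t)}{\overline M(a_t)(o_t)}},\qquad Z_t:=\prod_{j\le t}w_j,\qquad h_t:=D_H^2(\overline M(a_t),\theta(a_t)).$$
Given the past and $a_t$, we have $\mathbb E[w_t]=1-h_t$ and $\mathbb E[w_t^2]\le1$. Hence $\mathbb E[(w_t-1)^2]\le2h_t$.

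Let $\psi(z):=(1-z)_+^2$. For all $z,w\ge0$,
$$\psi(zw)\le\psi(z)+z\psi'(z)(w-1)+(w-1)^2.$$
For $z\le1$ this holds because $\psi'$ is 2-Lipschitz. For $z>1$ it holds because $\psi(zw)\le\psi(w)\le(w-1)^2$.

Since $|z\psi'(z)|\le1/2$ and $\psi(Z_0)=0$, summing gives $\mathbb E[\psi(Z_n)]\le\frac52\mathbb E\sum_th_t$. Finally, $Z_n^2$ is the likelihood ratio of the two laws, so
$$D_{TV}=\mathbb E[(1-Z_n^2)_+]\le2\,\mathbb E[(1-Z_n)_+]\le2\sqrt{\mathbb E[\psi(Z_n)]}.\qquad∎$$

**Lemma 3.** *Let $\pi$ be an $n$-round algorithm. For a stationary $\theta$, let $p_\theta$ be the law of the action on a uniformly random round of $\theta\bowtie\pi$. There is a $\mu\in\Delta\mathcal A$ with $p_\theta\le|\mathcal O|^n\mu$ for every stationary $\theta$.*

Let $u$ be the environment with uniform outcomes, and take $\mu:=p_u$. The probability of a history is a product of action probabilities and $n$ outcome probabilities. The action probabilities are the same under $\theta$ and $u$. Each outcome probability under $\theta$ is at most $|\mathcal O|$ times its value under $u$. Summing over histories proves the claim. ∎

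**Proof of Theorem 2.** Take $R>\mathbf{REG}_{\rm st}(n)$ and an algorithm $\pi$ whose regret against stationary environments is at most $R$. Use the anchor from Lemma 3. Given $\overline M$, choose $p:=p_{\overline M}$, which satisfies $p\le e^L\mu$.

For $M\in\mathcal H$, let $\theta^M(a)$ be a point of $M(a)$ closest to $\overline M(a)$ in Hellinger distance. This is a stationary environment consistent with $M$.

The average reward of a history lies in $[0,1]$. Its mean is at least $\max(f^M)-R/n$ under $\theta^M\bowtie\pi$, and equals $\mathbb E_p[f^{\overline M}]$ under $\overline M\bowtie\pi$. By Lemma 2,
$$\max(f^M)-\mathbb E_p\big[f^{\overline M}\big]\le\frac Rn+\sqrt{10n\,\mathbb E_p\big[D_H^2(\overline M(a)\to M(a))\big]}.$$
Integrate against any feasible $\zeta$. Its mass is at most 1, so Cauchy–Schwarz gives $V_\varepsilon(p,\overline M)\le R/n+\varepsilon\sqrt{10n}$. Now let $R$ decrease to $\mathbf{REG}_{\rm st}(n)$. ∎

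## D Learnability Theorems

**Proof of Theorem 3.** Clearly (a) implies (b).

Assume (b), so that $\mathbf{REG}_{\rm st}(n)=O(n^q)$ with $q<1$. For small $\varepsilon$, apply Theorem 2 with $L=1/\varepsilon$ and $n=\lfloor1/(\varepsilon\ln|\mathcal O|)\rfloor$. This gives $\mathrm{dec}^a_\varepsilon(\mathcal H)=O(\varepsilon^{1-q}+\varepsilon^{1/2})$, which is (c).

Assume (c), and let $\mathrm{fat}_\gamma=O(\gamma^{-\kappa})$. For large $T$, apply Theorem 1 with $\varepsilon=T^{-1/(2\kappa+4)}$ and $L=1/\varepsilon$. Then $d=O(\varepsilon^{-2\kappa})$ and $\Lambda=O(1/\varepsilon)$, so $d\Lambda^2/\varepsilon^2=O(T)$. Hence
$$\mathbf{REG}_{\rm ad}(T)=O\big(T^{1-b/(2\kappa+4)}+\sqrt T\big),$$
which is (a). ∎

**Proof of Corollary 1.** Take $\varepsilon=\eta/\sqrt n$ and $L=n\ln|\mathcal O|$. Theorem 2 gives $\mathrm{dec}^a_{\varepsilon,L}(\mathcal H)\le5\eta$. Theorem 1 then gives regret at most $C\eta T$ whenever $T\ge3$ and
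$$T\ge\frac{dn}{\eta^2}\left(n\ln|\mathcal O|+\ln(dT)+|\mathcal O|\ln\frac{\sqrt n}\eta\right)^2.$$
Here we used that this condition implies $\sqrt T\le\eta T$. The condition holds for all $T$ above a threshold of the stated order. ∎

## E Hidden Shift Lemmas

We identify strings with subsets of $\{1,\dots,k\}$. In the bitwise version, a *trial* consists of the following $3k$ rounds. Draw $x$ uniformly, read all bits of $z=G(x)$, and invert $z$ at every index to obtain a string $y$. The result of the trial is $u:=x\oplus y$.

**Lemma 4.** *Against an oblivious nature, $u\subseteq s$. Conditionally on the history before the trial, $|u|\ge|s|/2$ with probability at least $1/2$, and each element of $s$ belongs to $u$ with probability $1/2$.*

Outside $s$ the two preimages agree, so $y_j=x_j$ there. This gives $u\subseteq s$.

Given $z$, the string $x$ is uniform over the two preimages. The law of $y$ depends only on $z$ and the round numbers, because nature is oblivious. So $x$ is still uniform over the two preimages given $z$ and $y$. The two possible values of $u$ are complementary subsets of $s$, which gives both claims. ∎

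The *echoing* environment answers $\mathrm{invert}(z)$ with the earliest previously read $x$ such that $G(x)=z$. If there is none, it returns the smaller preimage, or $0^k$ if $z$ has no preimage. In the bitwise version it returns the requested bit of this answer. It is consistent with the model, and it depends on the history only through past actions.

**Lemma 5.** *Draw $s\in\mathcal S$ and $P$ uniformly and independently. Against the echoing environment, in either version, any algorithm makes a correct guess within $D$ rounds with probability at most $3D^2/|\mathcal S|$.*

It suffices to treat a deterministic algorithm in the whole-string version, which can simulate the bitwise one. We may assume $D^2\le|\mathcal S|\le2^k$. Put $Q:=2^{2k}$, so that $Q-D\ge Q/2$.

Consider an ideal experiment with no shift. Each newly read $x$ receives a uniformly random unused label in $\{0,1\}^{2k}$. Inverting an assigned label returns its owner, and inverting any other string returns $0^k$. All guesses return 0.

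Suppose that an ideal transcript reads distinct strings $x_1,\dots,x_m$ and receives labels $z_1,\dots,z_m$. Its probability is
$$\lambda:=\frac1{Q(Q-1)\cdots(Q-m+1)}.$$
Let $F$ be the set of strings that were inverted while unassigned. Call the transcript *clean* if no $z_i$ lies in $F$. The ideal transcript fails to be clean with probability at most $D^2/(Q-D)\le D^2/2^k$.

Fix a clean transcript. Let $s$ be different from every guess in it and from every $x_i\oplus x_j$. This excludes at most $D^2$ shifts. For this $s$, the real experiment produces the same transcript whenever $G(x_i)=z_i$ for all $i$ and $F$ misses the image of $G$.

The strings $\bar x_i$ are distinct, so the first condition has probability $\lambda$. Given it, each member of $F$ has a uniform preimage under $P$ among the remaining $Q-m$ strings. So the second condition fails with probability at most $D2^{k-1}/(Q-D)\le D/2^k$.

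Sum over clean transcripts and shifts that are not excluded. The real experiment contains no correct guess with probability at least
$$1-\frac{D^2}{2^k}-\frac{D^2}{|\mathcal S|}-\frac D{2^k}\ge1-\frac{3D^2}{|\mathcal S|}.\qquad∎$$

## F Separation Theorems

**Proof of Theorem 4.** Put $w:=\lceil\log_2(12D^2)\rceil$ and $k:=16w$. Divide the $k$ positions into $w$ blocks of length 16, and consider the $16^w$ strings with a single 1 in each block. Each shares at least $w/2$ ones with at most $2^w16^{w/2}=8^w$ of them. Greedy selection therefore gives a set $\mathcal S$ of at least $2^w$ such strings whose pairwise intersections have size less than $w/2$. Use the bitwise version with this $\mathcal S$.

*Oblivious nature.* After each trial, guess a member of $\mathcal S$ that contains $u$. Once a guess succeeds, repeat it forever. If $|u|\ge w/2$, then $s$ is the only member containing $u$. By Lemma 4, the expected number of trials is at most 2. The regret is thus at most $2(3k+1)\le C\ln D$, and this remains true for every subclass.

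*Adaptive nature.* We choose a small subclass by sampling, as in [18]. By Lemma 5, a deterministic $D$-round algorithm guesses correctly on at most a quarter of the pairs $(s,P)$. Draw $K$ such pairs independently. By Hoeffding's inequality, the algorithm succeeds on more than half of them with probability at most $e^{-K/8}$.

There are at most $|\mathcal A|^{2^D}$ deterministic $D$-round algorithms. So for $K:=\lceil8\cdot2^D\ln|\mathcal A|\rceil+1$, some sample works for all of them. Let $\mathcal G_D$ consist of its models. Since $\ln|\mathcal A|=O(\ln D)$, we have $\ln|\mathcal G_D|\le CD$. Averaging over the randomness of an algorithm gives the following property.

> (∗) For every algorithm there is a model in $\mathcal G_D$ such that, against its echoing environment, the first $D$ rounds contain no corre&#99;t guess with probability at least $1/2$.

This implies $\mathbf{REG}_{\rm ad}(T)\ge T/2$ for $T\le D$. ∎

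**Proof of Theorem 5.** Let $C_0$ be a large absolute constant. Choose increasing integers $m_i\ge2^i$ with $\varphi(m_i)\ge C_0m_i^i$. Put $D_i:=m_i^i$, and let $k_i=O(\ln D_i)$ be the string length in $\mathcal G_{D_i}$.

Level $i$ is a copy of $\mathcal G_{D_i}$, with its own actions and two changes.

- Each outcome 1 is replaced by 0 with probability $1-1/m_i$. The allowed probabilities of outcome 1 are now $\{0\}$, $\{1/m_i\}$ or $[0,1/m_i]$.
- Rewards are multiplied by $2^{-i}k_i^{-2}$.

A model of level $i$ returns 0 on the actions of other levels. Its maximin value is $v_i:=1/(2^ik_i^2m_i)$. Let $\mathcal H$ be the union of the levels.

*Dimension.* Fix $g$ and an action $a$ of level $i$. As $M$ varies, the numbers $\mathbb E_{M(a)}[g]$ lie in an interval of length $1/m_i$. So a $\gamma$-shattered set only uses levels with $m_i\le1/\gamma$. If there are none, the dimension is 0. Otherwise let $I$ be the last one. Models of higher levels all agree on the actions in question, so
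$$\mathrm{fat}_\gamma(\mathcal H)\le\log_2\Big(1+\sum_{i\le I}|\mathcal G_{D_i}|\Big)\le C_0D_I\le\varphi(m_I)\le\varphi(1/\gamma).$$

*Oblivious nature.* Give level $i$ the rounds congruent to $2^{i-1}$ modulo $2^i$. On those rounds, run the trials and guesses from Theorem 4. Repeat each action $k_im_i$ times and use the largest outcome. If a trial yields no candidate, make an arbitrary guess. As soon as any guess returns 1, play it forever. Only the correct guess at the true level can return 1.

At the true level, each forced bit is misread with probability at most $e^{-k_i}$. Given $z$, neither the reading errors nor the string $y$ depend on which preimage the learner holds. The proof of Lemma 4 therefore applies conditionally on all forced bits of the trial being correct. A trial and its guess succeed with probability at least
$$\tfrac12\big(1-(3k_i+1)e^{-k_i}\big)\ge\tfrac14.$$
The expected time until success is at most $4\cdot2^i(3k_i+1)k_im_i\le16/v_i$. Hence the regret is at most 16.

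*Adaptive nature.* Use the echoing environment of a level-$i$ model, followed by the random replacement of ones. An algorithm facing $\mathcal G_{D_i}$ can simulate both the replacements and the other levels by itself. So (∗) gives
$$\mathbf{REG}_{\rm ad}(D_i)\ge\frac{v_iD_i}2\ge\frac{D_i}{2m_i^2k_i^2}=\frac{D_i^{1-2/i}}{2k_i^2}=D_i^{1-o(1)}.\qquad∎$$

**Proof of Theorem 6.** (a) Take $R>\mathbf{REG}_{\rm st}(n)$, an algorithm attaining stationary regret at most $R$, and its anchor $\mu$ from Lemma 3.

Given $M$, let $\theta$ be a stationary environment that minimizes expected reward at each action, so that $f^\theta=f^M$. Then $\mathbb E_{p_\theta}[\max(f^M)-f^M]\le R/n$. By Markov's inequality, the set
$$U:=\{a:f^M(a)\ge\max(f^M)-2R/n\}$$
has $p_\theta(U)\ge1/2$. Hence $\mu(U)\ge|\mathcal O|^{-n}/2$.

Draw $K:=\lceil2|\mathcal O|^n\ln T\rceil$ actions from $\mu$. One of them lies in $U$ with probability at least $1-1/T$. Run Exp3 on the sample. Against an adaptive adversary, its expected reward is within $C\sqrt{KT\ln K}$ of the expected total reward assigned to any fixed arm [3, 5]. Any arm $a$ has conditional mean reward at least $f^M(a)$ on every round, so
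$$\mathbf{REG}_{\rm ad}(T)\le\frac{2T}n\mathbf{REG}_{\rm st}(n)+1+C\sqrt{KT\ln K}.$$
For $n=\lfloor\ln T/(2\ln|\mathcal O|)\rfloor$, the last term is $O(T^{3/4}\ln T)$. Both claims follow.

(b) Let level $i$ be $\mathcal G_{2^i}$ with rewards multiplied by $1/i$. As before, models return 0 on the actions of other levels. For each $i$, add a zero-reward action that returns 1 exactly under the models of level $i$.

Trying these new actions in order finds the true level $i$ in $i$ rounds. Against an oblivious nature, finding the shift takes $O(i)$ further rounds in expectation, so the regret is $O(1)$. For $T\ge2$, property (∗) at level $i=\lceil\log_2T\rceil$ gives $\mathbf{REG}_{\rm ad}(T)\ge T/(2i)$.

(c) Take the union over $k$ of the whole-string classes, with $\mathcal S$ the set of all nonzero strings. Actions for the wrong length return 0. Add one zero-reward action that returns $k$.

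After learning $k$, repeatedly read a random $x$, invert its label to get $y$, and guess $x\oplus y$, until a guess succeeds. Against an oblivious nature, $y$ is the other preimage with probability $1/2$, as in Lemma 4. The regret is at most $1+2\cdot3=7$.

Against an adaptive nature, Lemma 5 gives regret at least $T(1-3T^2/(2^k-1))$ for every $k$. Let $k\to\infty$. ∎

**Proof of Theorem 7.** One-way functions imply strong pseudorandom permutations [12, Chapter 3]. These are keyed permutations, computable and invertible in polynomial time, which no polynomial-time algorithm can distinguish from a uniform permutation with non-negligible advantage, even when it can query both directions.

Let $\mathcal H_k$ be the bitwise class in which $P$ ranges over such a family on $2k$ bits and $\mathcal S$ consists of all nonzero strings. Given $s$ and the key, one computes $M(a)$ with one evaluation of $P$ or $P^{-1}$. The action $\mathrm{guess}(s)$ is maximin.

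(a) After each trial, guess the union of all results so far, and keep repeating the first successful guess. By Lemma 4, the union differs from $s$ after $t$ trials with probability at most $k2^{-t}$. So $O(\ln k)$ trials suffice in expectation, and each takes $O(k)$ rounds.

(b) Apply Corollary 1, using (a) and $\mathrm{fat}_\gamma(\mathcal H_k)\le\log_2|\mathcal H_k|=\mathrm{poly}(k)$.

(c) Given oracle access to $P$ and $P^{-1}$, a distinguisher can draw $s$, simulate the learner against the echoing environment for $T(k)$ rounds, and accept if a guess is correct. This takes polynomial time.

For a uniform $P$, Lemma 5 bounds the acceptance probability by $3T(k)^2/(2^k-1)$. It is therefore also negligible for a pseudorandom $P$. So on some model in $\mathcal H_k$ the learner has negligible expected total reward, while the maximin value is 1. ∎
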